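\documentclass[10pt,twocolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\bs}{\boldsymbol}
\newcommand{\mb}{\mathbb}
\newcommand{\mc}{\mathcal}

\begin{document}

\title{Worst-Case Services and Convex Capacity Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}

In this paper, we extend the spectral schedulability theorem of Xu and Andersland from linear to non-linear capacity. A slot-timed server is shared by $n$ flows of divisible traffic, and its schedules are confined to a fixed, compact, convex, downward-closed region. The spectral condition remains necessary for the flows' worst-case services to be guaranteed. We ask by what factor the region must be enlarged for it to become sufficient when the scheduler cannot foresee arrivals, and we give three answers. First, for two flows, the factor never exceeds $4/3$, and this value is attained. When a two-flow region is bounded by two linear constraints, the case that Xu and Andersland singled out as open, or is a multiple-access pentagon, we find the factor in closed form and show that no test based on spectra has a smaller one. Second, for $n$ flows, the factor never exceeds $9\sqrt{n}$, and on some regions every test based on spectra loses a factor of this order. Finally, for regions defined by $m$ linear constraints, with each flow appearing in at most $\Delta$ of them, the factor is at most $(m+1)/2$, which is attained when $m\le3$, and is $O(1+\log\Delta)$, which is the optimal worst-case order. The case $m=1$ is the original theorem.

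\end{abstract}

\section{Introduction}\label{S:intro}

A slot-timed server that is shared by several flows often cannot trade one flow's service for another's at a fixed rate. It may have several internal bottlenecks, or it may be a multiuser wireless channel \cite{Tse} (ch.~6). Its capacity is then a convex region instead of a number. In this paper, we study long-run service guarantees for such servers through two questions: How much can the demands on individual slot intervals tell us about schedulability? and How can a scheduler make use of what they tell us?

\subsection{The Spectral Condition}

In \cite{XA1}, a flow's guarantee was modeled as a worst-case service, an arbitrary map from its cumulative arrivals to a lower bound on its cumulative departures. Service curves \cite{Cruz, SCED} are a special case. Each worst-case service has a spectrum, which lists, for every slot interval, the most traffic that may have to be served within that interval. The main theorem of \cite{XA1} (Theorem~12), restated in \cite{XA2}, says that a constant-capacity server can guarantee a system of worst-case services if and only if, over every interval, the spectral values fit within the capacity.

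It was noted in \cite{XA1} (Section~IX) that, with divisible traffic, this theorem carries over to any capacity region defined by one linear constraint. The non-linear case was left open, even for two flows and two constraints. There, the spectral condition was observed to be necessary but not sustainable, and the remedy proposed was to impose it on a linear region inscribed in the true one. For $n$ flows and $m$ constraints, this leaves a gap of up to $\min\{m,n\}$ between the capacity known to be necessary and that known to be sufficient. We know of no better published bound for worst-case services.

\subsection{Three Extensions}

We keep the worst-case services completely general and, as in \cite{XA1} (Section~IX), take traffic to be divisible. Our results concern the factor by which a region must be enlarged for the spectral condition to be sufficient.

For two flows, the factor is at most the reciprocal of a certain length of the region's frontier, and so is never more than $4/3$. If the region has two constraints or is a pentagon, the length bound is exact. Moreover, on these regions, two systems with identical spectra can need capacities whose ratio is arbitrarily close to the factor. So, in the open case of \cite{XA1}, we determine exactly how much spectra can decide. In particular, unless the flows are decoupled, no condition on spectra is both necessary and sufficient there.

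For $n$ flows and any convex region, the factor is at most $9\sqrt n$. This order cannot be improved in the worst case, either for the spectral condition or for any other test based on spectra.

For $m$ constraints, the factor is at most $(m+1)/2$. Its worst-case values for $m=1,2,3$ are exactly $1$, $3/2$, and $2$. If each flow appears in at most $\Delta$ constraints, it is also at most $2\ln\Delta+2\ln(1+\ln\Delta)+8$, however large $m$ and $n$ may be, and this order is again optimal.

The paper proceeds as follows. Section~\ref{S:model} sets out the service model. In Section~\ref{S:sched}, we state the main theorem and prepare the tools for proving it and its converses. In Sections~\ref{S:split} and \ref{S:threshold}, we introduce, respectively, split scheduling and threshold scheduling, which between them achieve all of the bounds, and we show how tight these bounds are. Section~\ref{S:remarks} lists what remains open. Two lemmas that adapt known facts are proved in an appendix.

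\section{The Service Model}\label{S:model}

Slots are indexed by $t\in\mb{N}=\{0,1,\ldots\}$ and flows by $\omega\in\Omega=\{1,\ldots,n\}$. Flow indices are written as superscripts, and $[i,j)$ denotes the interval of slots $i,\ldots,j-1$.

A \textbf{\textit{capacity region}} is a compact, convex set, $\mb{C}\subset\mb{R}_+^n$, that contains a strictly positive vector and is downward closed, that is, $0\le x\le y\in\mb{C}$ implies $x\in\mb{C}$. Let
\[
\mb{C}^\circ:=\{w\in\mb{R}_+^n \mid w\cdot x\le1~\forall\, x\in\mb{C}\}
\]
be the set of linear constraints that $\mb{C}$ obeys. The \textbf{\textit{gauge}} of $x\in\mb{R}_+^n$ is
\begin{equation}\label{E:gauge}
\|x\|:=\min\{s\ge0 \mid x\in s\mb{C}\}=\max_{w\in\mb{C}^\circ}w\cdot x.
\end{equation}
It is continuous, monotone, homogeneous, and subadditive. We say that $\mb{C}$ has $m$ \textbf{\textit{bottlenecks}}, $w_1,\ldots,w_m\in\mb{R}_+^n$, if $\|x\|=\max_r w_r\cdot x$, and that flow $\omega$ \textbf{\textit{uses}} bottleneck $r$ if $w_r^\omega>0$. The linear model of \cite{XA1} is the case $m=1$.

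The following notions are those of \cite{XA1}, with finite real entries in place of integers. A cumulative vector is a non-decreasing sequence, $\bs{x}=[x_j]_{j\in\mb{N}}$, with $x_0=0$. For a flow with initial backlog $b$, the queued arrival vector, $\bs{q}$, is a cumulative vector with $q_1\ge b$. For $j>0$, $q_j$ counts the backlog together with the arrivals during $[0,j)$. The departure vector, $\bs{d}$, counts in $d_j$ the traffic served during $[0,j)$. A \textbf{\textit{worst-case service}}, $\bs\psi$, maps each $\bs{q}$ to a cumulative vector $\bs\psi(\bs{q})\le\bs{q}$. It is guaranteed if, whichever $\bs{q}$ is realized,
\begin{equation}\label{E:guarantee}
\bs\psi(\bs{q})\le\bs{d}\le\bs{q}.
\end{equation}
Its \textbf{\textit{spectrum}} consists of the values
\begin{equation}\label{E:spectrum}
\lambda_{ij}:=\sup_{\bs{q}}\,(\psi_j(\bs{q})-q_i)^+.
\end{equation}
A worst-case system, $\bs\psi^{[\Omega]}$, assigns a worst-case service to each flow, and $\lambda_{ij}^{[\Omega]}$ denotes the vector of their spectral values over $[i,j)$.

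In slot $t$, the scheduler selects a schedule, $d(t)\in\mb{R}_+^n$, with $d^\omega(t)=d^\omega_{t+1}-d^\omega_t$. It is \textbf{\textit{causal}} if $d(t)$ depends on the arrivals only through the $q_j^\omega$ with $j\le t+1$. A system is \textbf{\textit{schedulable}} on $s\mb{C}$ if some causal scheduler, with all of its schedules in $s\mb{C}$, ensures (\ref{E:guarantee}) for all flows and all combinations of arrivals.\footnote{This agrees with the state-based definition in \cite{XA1}. Selecting a feasible schedule in every slot yields such a scheduler. Conversely, by the update rule of \cite{XA1}, the existence of such a scheduler is a sustainable condition.}

\section{Schedulability}\label{S:sched}

In this section, we state the main theorem and define two measures of its tightness. We then reduce worst-case services to batches with deadlines, on which both of our schedulers operate, and introduce the services used in all of our lower bounds.

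\subsection{The Main Theorem}

Given $\mb{C}$ and $\bs\psi^{[\Omega]}$, let
\begin{equation}\label{E:rho}
\rho:=\sup_{i<j}\frac{\|\lambda_{ij}^{[\Omega]}\|}{j-i},
\end{equation}
with $\rho=\infty$ if any spectral value is infinite. The \textbf{\textit{spectral condition}} is that $\rho\le1$, that is, $\lambda_{ij}^{[\Omega]}\in(j-i)\mb{C}$ for all $i<j$. When $\mb{C}$ has bottlenecks, this is the condition of \cite{XA1} applied to each bottleneck separately. Let $\sigma$ be the least $s$ for which the system is schedulable on $s\mb{C}$, with $\sigma=\infty$ if there is none.\footnote{The infimum is attained. A causal scheduler is a point in a product of copies of $s\mb{C}$, one for each finite arrival history, and (\ref{E:guarantee}) defines a closed subset of this compact space. These subsets are nested as $s$ decreases.}

\begin{theorem}\label{T:main}
{\it Let $\mb{C}$ be a capacity region for $n$ flows. Every worst-case system has $\rho\le\sigma$. Conversely, a system with $\rho\le1$ is schedulable on $s\mb{C}$ in each of the following cases:
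\begin{itemize}
\item[B1] $s=9\sqrt n$;
\item[B2] $s=4/3$ and $n=2$;
\item[B3] $s=(m+1)/2$ and $\mb{C}$ has $m$ bottlenecks; and
\item[B4] $s=2\ln\Delta+2\ln(1+\ln\Delta)+8$ and $\mb{C}$ has finitely many bottlenecks, of which each flow uses at most $\Delta$.
\end{itemize}}
\end{theorem}

When $m=1$, B3 says that the spectral condition is necessary and sufficient, which is the theorem of \cite{XA1}.

The inequality $\rho\le\sigma$ is immediate. If the system is schedulable on $s\mb{C}$, then, for any arrivals, (\ref{E:guarantee}) gives
\[
(\psi_j^\omega(\bs{q}^\omega)-q_i^\omega)^+\le d_j^\omega-d_i^\omega\quad\forall\,\omega\in\Omega,~i<j,
\]
and the right sides form a vector in $(j-i)s\mb{C}$. Since the $\bs{q}^\omega$'s can be chosen independently, taking suprema flow by flow gives $\rho\le s$. We prove B2 and B3 in Section~\ref{S:split}, and B1 and B4 in Section~\ref{S:threshold}.

There are two ways to ask whether these bounds are tight. We can ask about the spectral condition itself, or about all conditions that can be expressed in terms of spectra.

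\begin{definition}
{\it The \textbf{spectral factor} of $\mb{C}$, $\kappa(\mb{C})$, is the supremum of $\sigma/\rho$ over all systems with $0<\rho<\infty$. The \textbf{spectral ambiguity} of $\mb{C}$, $\kappa_*(\mb{C})$, is the supremum of $\sigma/\sigma'$ over all pairs of such systems that have, flow by flow, the same spectra.}
\end{definition}

For such a pair, $\sigma\le\kappa\rho\le\kappa\sigma'$, so
\begin{equation}\label{E:order}
1\le\kappa_*(\mb{C})\le\kappa(\mb{C}).
\end{equation}
If $F$ is any function of the spectra such that $F\le\sigma\le\gamma F$ for all systems, the same argument gives $\gamma\ge\kappa_*$. So $\kappa_*$ limits every test based on spectra, and when $\kappa_*=\kappa$, the spectral condition is an optimal one.

Neither quantity depends on the units in which the flows' traffic is measured. By a common change of units, to bound $\kappa$ it suffices to consider systems with $\rho\le1$. By changing units flow by flow, we can also \textbf{\textit{normalize}} $\mb{C}$ so that every coordinate unit vector has gauge $1$.

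\subsection{Batches}

A \textbf{\textit{batch}}, $B$, is an amount, $x_B$, of the traffic of one flow, $\omega_B$, to be served within an interval of slots, $W_B$. We call $x_B$ its size, $W_B$ its window, and $x_B/|W_B|$ its rate.

In \cite{XA1}, it was shown that every worst-case service is dominated by a min-plus service with the same spectrum, and that min-plus services fix each task's deadline when it arrives. We use these facts in the following form. For a flow with a finite spectrum and queued arrival vector $\bs{q}$, let
\begin{equation}\label{E:hull}
\bar\psi_j:=\min_{i\le j}(q_i+\lambda_{ij}).
\end{equation}
For all $i<j$, give the flow a batch with window $[i,j)$ whose size is the length of the real interval
\begin{equation}\label{E:batch}
(q_i,q_{i+1}]\cap(\bar\psi_{j-1},\bar\psi_j].
\end{equation}

\begin{lemma}\label{L:batch}
{\it Each batch's size is known in the first slot of its window. The batches whose windows lie in $[i,j)$ have total size at most $\lambda_{ij}$. If every batch is served in full within its window, and nothing else is served, (\ref{E:guarantee}) holds.}
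\end{lemma}

It follows that, if $\rho\le1$, for every interval $I$,
\begin{equation}\label{E:packing}
\sum_{B:\,W_B\subseteq I}w^{\omega_B}x_B\le|I|\quad\forall\,w\in\mb{C}^\circ.
\end{equation}
For a single $w$, this is the classical condition under which the earliest-deadline-first (EDF) rule succeeds \cite{Horn}. The next lemma is accordingly the linear case of \cite{XA1}. Both lemmas are proved in the appendix.

\begin{lemma}\label{L:EDF}
{\it If $\rho\le1$ and $w\in\mb{C}^\circ$, some causal scheduler guarantees the services of all flows with $w^\omega>0$ and has $w\cdot d(t)\le1$ in every slot.}
\end{lemma}

\subsection{Timetables}\label{SS:timetable}

A \textbf{\textit{timetable}} for a flow is a finite list of batches with disjoint windows. Let $q_j^*$ be the total size of those whose windows begin before slot $j$, and $\psi_j^*$ the total size of those whose windows lie in $[0,j)$. We identify the timetable with the service that has $b=0$, maps $\bs{q}^*$ to $\bs\psi^*$, and maps every other $\bs{q}$ to $\bs{0}$. It has two properties:
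\begin{itemize}
\item[T1] $\lambda_{ij}$ is the total size of the batches whose windows lie in $[i,j)$; and
\item[T2] when $\bs{q}^*$ is realized, all of the flow's traffic must be served, and only in slots that belong to its windows.
\end{itemize}
To see T1, notice that $\psi_j^*-q_i^*$ is the size of the batches inside $[i,j)$ minus that of the batches that overhang it at both ends. As the windows are disjoint, at most one of these terms is non-zero. To see T2, notice that $d_{t+1}-d_t\le q_{t+1}^*-\psi_t^*$, which vanishes unless a window contains $t$.

\subsubsection*{\textup{[}Thinning\textup{]}} Every timetable shares its spectrum with a service that can be much easier to guarantee. For each $i$, and each positive value $x$ taken by $\lambda_{ij}$ as $j$ varies, take the least $j$ with $\lambda_{ij}=x$, and form the one-batch timetable with window $[i,j)$ and size $x$. Distinct pairs $(i,x)$ have distinct arrival vectors. The \textbf{\textit{thinning}} of the original timetable agrees with each of these one-batch timetables on its arrival vector, and maps every other $\bs{q}$ to $\bs{0}$.

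By T1, the thinning's spectral value over $[i,j)$ is the largest size among these batches whose windows lie in $[i,j)$. This is $\lambda_{ij}$, so thinning preserves the spectrum. But a scheduler need now only inspect the flow's first non-zero arrival. So it faces at most one batch, with some window $[i,j)$ and size $\lambda_{ij}$, both known in slot $i$.

\section{Split Scheduling}\label{S:split}

According to Lemma~\ref{L:EDF}, each linear constraint can be respected on its own. The obstacle identified in \cite{XA1} is that different constraints may call for different schedules. However, the vectors that satisfy (\ref{E:guarantee}) form a convex set. So we can simulate several linear servers and let each flow follow an average of what they do, with weights that differ from flow to flow.

In this section, we first bound the capacity that such averaging needs. We then choose the weights for regions with few bottlenecks, and for regions with two flows.

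\subsection{Definition}

\begin{theorem}\label{T:split}
{\it Let $w_1,\ldots,w_K\in\mb{C}^\circ$ and $\xi_1,\ldots,\xi_K\in\mb{R}_+^n$ satisfy
\begin{equation}\label{E:shares}
\sum_k\xi_k^\omega w_k^\omega=1\quad\forall\,\omega\in\Omega,
\end{equation}
and
\begin{equation}\label{E:fit}
\sum_k\max_{\omega\in\Omega}v^\omega\xi_k^\omega\le s\quad\forall\,v\in\mb{C}^\circ.
\end{equation}
Then $\kappa(\mb{C})\le s$. If $\mb{C}$ has bottlenecks, (\ref{E:fit}) need only hold when $v$ is one of them.}
\end{theorem}

We can think of $\xi_k$ as the intercepts of a linear sub-server that receives the share $\xi_k^\omega w_k^\omega$ of flow $\omega$. Then (\ref{E:shares}) says that each flow is shared out completely, and (\ref{E:fit}) says that the sub-servers together fit within $s\mb{C}$.

\begin{IEEEproof}[Proof of Theorem~\ref{T:split}]
Let $\rho\le1$. For each $k$, simulate the scheduler of Lemma~\ref{L:EDF} for $w_k$ on the actual arrivals, and let $d_k(t)$ be its schedule. The \textbf{\textit{split scheduler}} selects
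\[
d^\omega(t)=\sum_k\xi_k^\omega w_k^\omega d_k^\omega(t).
\]
It is causal. By (\ref{E:shares}), $\bs{d}^\omega$ is a convex combination of those $\bs{d}_k^\omega$ with $w_k^\omega>0$. Each of these satisfies (\ref{E:guarantee}), so $\bs{d}^\omega$ does too. Finally, since $w_k\cdot d_k(t)\le1$, for each $v$ in (\ref{E:fit}),
\[
v\cdot d(t)=\sum_k\sum_\omega(v^\omega\xi_k^\omega)(w_k^\omega d_k^\omega(t))\le\sum_k\max_\omega v^\omega\xi_k^\omega\le s.
\]
So $\|d(t)\|\le s$.
\end{IEEEproof}

Nothing in this proof requires the simulated servers to use EDF. Each can run any state-based scheduler for its own linear model, and so retains the scheduling flexibility described in \cite{XA1, XA2}.

\subsection{Few Bottlenecks}

\begin{IEEEproof}[Proof of B3]
In Theorem~\ref{T:split}, let the $w_k$'s be the $m$ bottlenecks, and let
\[
\xi_k^\omega=\frac{w_k^\omega}{\sum_r(w_r^\omega)^2}.
\]
The denominator is positive because $\mb{C}$ is bounded, and (\ref{E:shares}) holds. For $v=w_r$, the term $k=r$ in (\ref{E:fit}) is at most $1$. Every other term is at most $1/2$, because $2w_r^\omega w_k^\omega\le(w_r^\omega)^2+(w_k^\omega)^2$. So (\ref{E:fit}) holds with $s=(m+1)/2$.
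\end{IEEEproof}

\begin{theorem}\label{T:ring}
{\it For $m\ge1$, let $J=\lfloor\log_2(m+1)\rfloor$ and $u=m+1-2^J$. Some region with $m$ bottlenecks has $\kappa\ge J+u/m$.}
\end{theorem}

For $m=1,2,3$, this bound equals $1$, $3/2$, and $2$, so B3 is exact in these cases.

\begin{IEEEproof}[Proof of Theorem~\ref{T:ring}]
Index the bottlenecks by the residues modulo $m$, and let all non-zero coefficients be $1$. For each $0\le k<J$ and each residue $a$, a short flow, $(k,a)$, uses bottlenecks $a,a+1,\ldots,a+2^k-1$. One long flow uses all of them. Let $T$ be a multiple of $m$. The timetable of $(k,a)$ has a unit batch on each window $[t,t+2^k)\subseteq[0,T)$ with $t\equiv a$. These windows are disjoint because $2^k\le m$. The long flow has one batch, with window $[0,T)$ and size $uT/m$.

We first show that $\rho\le1$. Fix a bottleneck, $r$. The window of each short batch that uses $r$ contains exactly one slot $t_0\equiv r$. Map the batch to whichever of its window's first and last slots is farther from $t_0$. The offset of this slot from $t_0$ is $0$ if $k=0$, and otherwise has magnitude between $2^{k-1}$ and $2^k-1$. So $t_0$ and the offset determine the batch. As all offsets have magnitude less than $m/2$, the image determines $t_0$, and the map is injective. Hence no interval contains more of these batches than it has slots.

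The long batch counts only in intervals containing $[0,T)$. Each of the $T/m$ values of $t_0$ accounts for at most $2^J-1$ short batches, so in such an interval the total size on $r$ is at most $(2^J-1)T/m+uT/m=T$. By T1, $\rho\le1$.

Now let every timetable's arrivals be realized. By T2, every flow served in slot $t$ uses bottleneck $t\bmod m$, so at most $\sigma$ is served in each slot. Therefore,
\[
\sigma T\ge\sum_{k<J}(T-2^k+1)+uT/m.
\]
Dividing by $T$ and letting $T\to\infty$ completes the proof.
\end{IEEEproof}

\subsection{Two Flows}

Let $n=2$, and let $\mb{C}$ be normalized. Its \textbf{\textit{frontier}}, $\{x\ge0\mid\|x\|=1\}$, is a convex arc from $(0,1)$ to $(1,0)$. A \textbf{\textit{chain}} is a sequence of distinct points, $P_0=(0,1),P_1,\ldots,P_K=(1,0)$, taken in order along the frontier. Its edges are
\[
\xi_k:=(P_k^1-P_{k-1}^1,~P_{k-1}^2-P_k^2)\in\mb{R}_+^2.
\]
By convexity, the slopes $\xi_k^2/\xi_k^1\in[0,\infty]$ are non-decreasing. So, given $v\in\mb{C}^\circ$, there is a $k_*$ such that the maximum in (\ref{E:fit}) is attained by flow $1$ for $k\le k_*$ and by flow $2$ for $k>k_*$. The sum then telescopes to
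\begin{equation}\label{E:chain}
\sum_k\max_\omega v^\omega\xi_k^\omega=v\cdot P_{k_*}\le1.
\end{equation}
That is, the edges of any chain are sub-servers that fit within $\mb{C}$.\footnote{This decomposition of a planar region into right triangles is well known. It appears, for instance, in the theory of max-zonoids \cite{Molchanov}.} It remains to choose the constraint that each of them simulates, and how well this can be done is measured by a length.

\begin{definition}
{\it For $\mu\in[0,1]$, the \textbf{$\mu$-length} of a chain is
\begin{equation}\label{E:length}
\sum_k\|(\mu\xi_k^1,(1-\mu)\xi_k^2)\|.
\end{equation}
Let $L(\mu)$ be its supremum over all chains. The \textbf{frontier length} of $\mb{C}$ is $L:=\inf_\mu L(\mu)$.}
\end{definition}

\begin{theorem}\label{T:two}
{\it Every two-flow capacity region has
\[
\kappa(\mb{C})\le1/L\le4/3.
\]}
\end{theorem}

This theorem establishes B2. The proof of its second inequality adapts the inscribed-hexagon proof of Go{\l}\k{a}b's theorem \cite{Golab}, according to which the unit circle of a normed plane has length at least $6$ in its own norm. That theorem corresponds to $\mu=1/2$.

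\begin{IEEEproof}[Proof of Theorem~\ref{T:two}]
For $0<\mu<1$, take the chain whose only intermediate point is the frontier point $P=(\mu,y)$. In (\ref{E:length}), its first edge contributes at least $\|(\mu\cdot\mu,0)\|=\mu^2$. Its second edge, $(1-\mu,y)$, is scaled to $(1-\mu)P$ and contributes $1-\mu$. So $L(\mu)\ge1-\mu+\mu^2\ge3/4$. As $L(0)=L(1)=1$, we have $L\ge3/4$.

Next let $0<L'<L$. For each $\mu$, some chain has $\mu$-length above $L'$, and by continuity this persists in a neighborhood of $\mu$. Finitely many such neighborhoods cover $[0,1]$. Adding points to a chain cannot decrease (\ref{E:length}), so by merging the corresponding chains we obtain one chain whose $\mu$-length exceeds $L'$ for every $\mu$. With its edges, form
\[
\mb{Y}:=\Big\{\Big(\sum_k\xi_k^1w_k^1,~\sum_k\xi_k^2w_k^2\Big)~\Big|~w_1,\ldots,w_K\in\mb{C}^\circ\Big\}.
\]
This set is compact, convex, and downward closed. If it did not contain $(L',L')$, some $(\mu,1-\mu)$ would have inner product less than $L'$ with all of its points. But, by (\ref{E:gauge}), the largest such inner product is the chain's $\mu$-length. So $(L',L')\in\mb{Y}$.

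The corresponding $w_k$'s and the vectors $\xi_k/L'$ satisfy (\ref{E:shares}). By (\ref{E:chain}), they satisfy (\ref{E:fit}) with $s=1/L'$. Now apply Theorem~\ref{T:split} and let $L'\to L$.
\end{IEEEproof}

The next theorem gives a lower bound, which applies to the ambiguity as well as to the factor.

\begin{theorem}\label{T:twoLower}
{\it Let $\mb{C}$ be a normalized two-flow region. If $(y,p)\in\mb{C}$, $w\in\mb{C}^\circ$, and $w\cdot(y,p)=1$, then
\begin{equation}\label{E:twoLower}
1/\kappa_*(\mb{C})\le1-(1-w^1)(1-p).
\end{equation}}
\end{theorem}

\begin{IEEEproof}
Take a large $T$, and call a slot $t<T$ busy if $\lfloor(t+1)p\rfloor>\lfloor tp\rfloor$. There are $M=\lfloor pT\rfloor$ busy slots, and an interval $I$ contains at most $\min\{|I|,p|I|+1\}$ of them. Give flow $1$ a timetable with one batch, of window $[0,T)$ and size $yT$. Give flow $2$ a timetable with a unit batch in each busy slot.

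Let these arrivals be realized. In a busy slot, $w\cdot d(t)\le\sigma$. In any other slot, by T2, only flow $1$ is served, so $w\cdot d(t)\le w^1\sigma$. Summing over $[0,T)$,
\[
w^1yT+w^2M\le\sigma(M+w^1(T-M)).
\]
So $\liminf_{T\to\infty}\sigma\ge1/(p+w^1(1-p))$.

Now replace flow $2$'s timetable by its thinning, and let $\epsilon=T^{-1/2}$. If flow $2$ has a batch, serve it at its rate throughout its window, $I$. If $|I|<\sqrt T$, suspend flow $1$ during $I$. In all slots in which flow $1$ is not suspended, serve $y/(1-\epsilon)$ of its batch until it is finished. As it is suspended for fewer than $\epsilon T$ slots, it finishes in time.

While flow $1$ is suspended, flow $2$'s rate is at most $1$. Otherwise it is at most $p+\epsilon$. So every schedule has gauge at most $1/(1-\epsilon)+\epsilon$, and $\limsup_{T\to\infty}\sigma'\le1$. Since the two systems have the same spectra, (\ref{E:twoLower}) follows.
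\end{IEEEproof}

\subsubsection*{\textup{[}Exact Values\textup{]}} After normalization, a non-linear region with two flows and two bottlenecks, the open case of \cite{XA1}, is given by
\begin{equation}\label{E:quad}
d^1+\alpha d^2\le1\quad\text{and}\quad\beta d^1+d^2\le1,
\end{equation}
with $0\le\alpha,\beta<1$. A pentagon, such as the capacity region of the two-user Gaussian multiple-access channel \cite{Tse}, is given by
\begin{equation}\label{E:pent}
d^1\le1,\quad d^2\le1,\quad\text{and}\quad\alpha d^1+\beta d^2\le1,
\end{equation}
with $\alpha,\beta\le1<\alpha+\beta$. In both cases our bounds meet.

\begin{theorem}\label{T:exact}
{\it For the regions (\ref{E:quad}) and (\ref{E:pent}), $\kappa_*=\kappa=1/L$. For (\ref{E:quad}),
\begin{equation}\label{E:Lquad}
L=1-\max\{\alpha,\beta\}\frac{(1-\alpha)(1-\beta)}{1-\alpha\beta},
\end{equation}
and for (\ref{E:pent}),
\begin{equation}\label{E:Lpent}
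L=1-(\alpha+\beta-1)\max\Big\{\frac{1-\alpha}{\beta},\frac{1-\beta}{\alpha}\Big\}.
\end{equation}}
\end{theorem}

\begin{IEEEproof}
Let $U$ denote the right side of (\ref{E:Lquad}) or (\ref{E:Lpent}). By (\ref{E:order}) and Theorem~\ref{T:two}, $L\le1/\kappa\le1/\kappa_*$. So it suffices to show that $1/\kappa_*\le U\le L$.

The corner of (\ref{E:quad}) is $(y,p)=(1-\alpha,1-\beta)/(1-\alpha\beta)$, with $1-p=\beta y$ and $1-y=\alpha p$. Let
\[
h:=yp(1-\alpha\beta)=\frac{(1-\alpha)(1-\beta)}{1-\alpha\beta}.
\]
Theorem~\ref{T:twoLower}, with $w=(\beta,1)$, gives $1/\kappa_*\le1-\beta h$. Interchanging the flows gives $1/\kappa_*\le1-\alpha h$. So $1/\kappa_*\le U$.

The chain through the corner has edges $(y,1-p)$ and $(1-y,p)$. The gauge is linear on each side of the ray through the corner, and the scaled edges in (\ref{E:length}) cross this ray only at $\mu=1-p$ and $\mu=y$, respectively. So the chain's $\mu$-length is minimized at one of these points, or at $\mu\in\{0,1\}$, where it equals $1$. At $\mu=y$, the scaled edges are $y(y,\alpha\beta p)$ and $(1-y)(y,p)$. Using the first constraint in (\ref{E:quad}), the $\mu$-length there is at least
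\[
y(y+\alpha^2\beta p)+1-y=1-\alpha h.
\]
By symmetry, at $\mu=1-p$ it is at least $1-\beta h$. So $L\ge U$.

For (\ref{E:pent}), apply Theorem~\ref{T:twoLower} with $w=(\alpha,\beta)$ and $(y,p)=(1,(1-\alpha)/\beta)$, and then interchange the flows. This gives $1/\kappa_*\le U$. The chain through the corners has $\mu$-length
\begin{multline*}
\mu\frac{1-\beta}{\alpha}+(1-\mu)\frac{1-\alpha}{\beta}\\
+(\alpha+\beta-1)\max\Big\{\frac{\mu}{\alpha},\frac{1-\mu}{\beta},1\Big\}.
\end{multline*}
This equals $1$ at $\mu\in\{0,1\}$ and is piecewise linear, with breaks only at $\mu=\alpha$ and $\mu=1-\beta$. Its values there are $1-(\alpha+\beta-1)(1-\alpha)/\beta$ and $1-(\alpha+\beta-1)(1-\beta)/\alpha$. So $L\ge U$.
\end{IEEEproof}

\begin{example}
{\it In (\ref{E:quad}), $\alpha=0$ and $\beta=1/2$ give $\kappa_*=\kappa=4/3$, so B2 is exact. If instead $\alpha=\beta$, then $\kappa=(1+\alpha)/(1+\alpha^2)$, whereas the inscribed linear region, $d^1+d^2\le1$, must be enlarged by $2/(1+\alpha)$ to contain $\mb{C}$. At $\alpha=0.1$, these factors are about $1.09$ and $1.82$.}
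\end{example}

\section{Threshold Scheduling}\label{S:threshold}

The bound in B3 grows linearly with the number of bottlenecks, so large systems call for another approach. Suppose that every batch were served at its own rate throughout its window, as in the average-rate rule of \cite{YDS}. The load could then be arbitrarily high, but, as we will see, only in a small fraction of any interval. A batch can afford to skip those slots.

In this section, we turn this observation into a scheduler, use it to prove B1 and B4, and show that no test based on spectra improves on the order of either bound.

\subsection{Definition}

Let $z_\ell(t)\in\mb{R}_+^n$ list, for each flow, the total rate of its batches whose windows contain $t$ and have length at most $\ell$. This vector is non-decreasing in $\ell$ and, by Lemma~\ref{L:batch}, is known in slot $t$.

\begin{definition}
{\it Fix $\theta>0$ and $0<\epsilon<1$, and consider a batch whose window has length $\ell$ and contains $t$. Under the \textbf{global test}, it is cleared in slot $t$ if $\|z_\ell(t)\|\le\theta$. Under the \textbf{local test}, it is cleared if $w_r\cdot z_\ell(t)\le\theta$ for every bottleneck $r$ that its flow uses. Given either test, the \textbf{threshold scheduler} serves, from each cleared batch, $1/(1-\epsilon)$ times its rate, or what remains of it if that is less.}
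\end{definition}

Notice that $z_\ell(t)$ counts a batch whether or not it is cleared or finished. So the tests do not depend on the scheduler's earlier decisions.

\begin{lemma}\label{L:threshold}
{\it Under either test, $\|d(t)\|\le\theta/(1-\epsilon)$ in every slot. If every batch fails the test in at most a fraction $\epsilon$ of its window, all services are guaranteed.}
\end{lemma}

\begin{IEEEproof}
Under the global test, take any finite set of batches cleared in slot $t$, and let $\ell$ be the length of their longest window. Their rates sum, flow by flow, to at most $z_\ell(t)$, which has gauge at most $\theta$. Passing to the limit gives the same bound for all cleared batches. Under the local test, apply this argument to each bottleneck and the cleared batches that use it. Finally, a batch that is cleared in at least a fraction $1-\epsilon$ of its window is served in full, so Lemma~\ref{L:batch} applies.
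\end{IEEEproof}

\subsection{The Frequency of Overloads}

The next lemma is an inequality of the John--Nirenberg type \cite{JN}, and an exponential counterpart of the moment bounds known for the average-rate rule \cite{YDS, BBCP}. Its proof is the standard covering argument for the one-dimensional maximal function. For B1, it is essential that the bound is proportional to the total size.

\begin{lemma}\label{L:tail}
{\it Consider finitely many windows $W_B$, with weights $y_B\ge0$ of total $Y$, such that $\sum_{W_B\subseteq I}y_B\le|I|$ for every interval $I$. Let $Z(t)=\sum_{W_B\ni t}y_B/|W_B|$. Then
\begin{equation}\label{E:tail}
\sum_t(Z(t)-a)^+\le Ye^{-a/2}\quad\forall\,a\ge0.
\end{equation}}
\end{lemma}

\begin{IEEEproof}
Let $E$ be the finite set of slots with $Z(t)>a$. For $0<u<1$, let $F(u)$ be the total weight of the windows with $|E\cap W_B|>u|W_B|$, and let $V$ be their union. Applying the hypothesis to each maximal interval in $V$ gives $F(u)\le|V|$. A minimal subfamily of these windows that covers $V$ covers no slot more than twice, so $|V|\le2|E|/u$. Also, $F(u)\le Y$. So, with $u_0=e^{-a/2}$,
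\begin{align*}
\sum_{t\in E}Z(t)&=\sum_By_B\frac{|E\cap W_B|}{|W_B|}=\int_0^1F(u)\,du\\
&\le Yu_0+2|E|\ln(1/u_0)=Ye^{-a/2}+a|E|.
\end{align*}
Subtracting $a|E|$ gives (\ref{E:tail}).
\end{IEEEproof}

To apply this lemma, let $\rho\le1$ and fix a batch, with window $W$ of length $\ell$. Let $\mc{B}$ be the set of batches whose windows meet $W$ and have length at most $\ell$. Only these contribute to $z_\ell(t)$ for $t\in W$. Their windows lie in one interval of at most $3\ell$ slots. So $\mc{B}$ is finite, and the vector $X$ of its total sizes, flow by flow, has
\begin{equation}\label{E:X}
\|X\|\le3\ell.
\end{equation}
By (\ref{E:packing}), for any $w\in\mb{C}^\circ$, Lemma~\ref{L:tail} applies to $\mc{B}$ with $y_B=w^{\omega_B}x_B$. Hence
\begin{equation}\label{E:tail+}
\sum_{t\in W}(w\cdot z_\ell(t)-a)^+\le(w\cdot X)e^{-a/2}\quad\forall\,a\ge0.
\end{equation}

\begin{IEEEproof}[Proof of B1]
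Normalize $\mb{C}$, so that the coordinate unit vectors have gauge $1$ and belong to $\mb{C}^\circ$. Use the global test with $\theta=9\sqrt n/2$ and $\epsilon=1/2$. We compare each flow's load to a multiple of its own share of $X$. Let
\[
a^\omega:=\frac{2\sqrt n}{3\ell}X^\omega\quad\text{and}\quad R(t):=\sum_\omega(z_\ell^\omega(t)-a^\omega)^+.
\]
By (\ref{E:X}), the vector of the $a^\omega$'s has gauge at most $2\sqrt n$. So, by monotonicity and subadditivity,
\[
\|z_\ell(t)\|\le2\sqrt n+R(t).
\]
Applying (\ref{E:tail+}) to each coordinate, and using $ae^{-a/2}\le2/e$,
\[
\sum_{t\in W}R(t)\le\sum_\omega\frac{3\ell}{2\sqrt n}\,a^\omega e^{-a^\omega/2}\le\frac{3\ell\sqrt n}{e}.
\]
The batch fails the test only if $R(t)>5\sqrt n/2$, and so in at most $6\ell/(5e)<\ell/2$ slots. Lemma~\ref{L:threshold} now gives B1.
\end{IEEEproof}

\begin{IEEEproof}[Proof of B4]
With $s$ as in B4, use the local test with $\theta=s-2$ and $\epsilon=2/s$, so that $\theta/(1-\epsilon)=s$. In (\ref{E:tail+}), let $w$ be a bottleneck and $a=s-4$. Each slot with $w\cdot z_\ell(t)>\theta$ contributes more than $2$ to the left side. So, by (\ref{E:X}), $W$ has at most $\frac32\ell e^{2-s/2}$ such slots. The batch uses at most $\Delta$ bottlenecks, so the fraction of $W$ in which it fails the test is at most
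\[
\frac32\Delta e^{2-s/2}=\frac{3e^{-2}}{2(1+\ln\Delta)}\le\frac{2}{8(1+\ln\Delta)}\le\frac2s,
\]
where the last step uses $s\le4\ln\Delta+8$. Lemma~\ref{L:threshold} now gives B4.
\end{IEEEproof}

This completes the proof of Theorem~\ref{T:main}.

\subsection{The Limits of Spectra}

A single family of regions shows that B1 and B4 both have the right order.

\begin{theorem}\label{T:tree}
{\it For every integer $D\ge1$, some region with $2^D$ bottlenecks and at most $2D(D+1)$ flows has $\kappa_*\ge(D+1)/36$.}
\end{theorem}

Given $m\ge2$ and $n\ge4$, take the largest $D$ with $2^D\le m$ and $2D(D+1)\le n$. Together with B1 and B4, the theorem then shows that, over all regions with at most $m$ bottlenecks and at most $n$ flows, the suprema of both $\kappa$ and $\kappa_*$ are
\[
\Theta(\min\{\sqrt n,\log m\}).
\]

\begin{IEEEproof}[Proof of Theorem~\ref{T:tree}]
Let $g=\lceil\log_2D\rceil$. For each level $0\le k\le D$, create one flow for each binary string of length $\min\{k,g\}$. The number of flows is then $n\le(D+1)2^g\le2D(D+1)$. Given $\pi\in\{0,1\}^D$, let $\omega_k(\pi)$ be the level-$k$ flow named by the last $\min\{k,g\}$ bits of $\pi_1\cdots\pi_k$. Each $\pi$ defines a bottleneck,
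\[
\sum_{k=0}^Dd^{\omega_k(\pi)}\le1.
\]

Let $N=2n$ and $T=N^D$. Write each slot $t<T$ with $D$ digits in base $N$, most significant first, and let $\pi(t)$ list the digits' parities. A $k$-block is a maximal set of slots that share their first $k$ digits. It is an interval of length $\ell_k=N^{D-k}$, on which $\omega_k(\pi(t))$ is constant. For each $k$ and each $k$-block, put in this flow's timetable a batch with the block as its window and with size $\ell_k$.

The total size of all batches is $(D+1)T$. By T2, every flow served in slot $t$ uses bottleneck $\pi(t)$. So $\sigma\ge D+1$.

Next consider a $k$-block and a flow of level $k'\ge k$. For a slot of the block to lie in one of the flow's windows, $\min\{k'-k,g\}$ of its free digits must have prescribed parities. As $N$ is even, the flow's batches within the block have total size at most
\begin{equation}\label{E:density}
\ell_k2^{-\min\{k'-k,g\}}.
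\end{equation}
Notice also that
\begin{equation}\label{E:three}
\sum_{i=0}^D2^{-\min\{i,g\}}\le2+D2^{-g}\le3.
\end{equation}

Now replace every timetable by its thinning, so that each flow has at most one batch. It remains to show that $\sigma'\le36$. Define the class of a batch with window $I$ to be the least $k$ with $\ell_k\le|I|$. If its flow has level $k'$, then $I$ contains a $k'$-block, so $k\le k'$. Since $I$ meets at most $|I|/\ell_k+2\le3|I|/\ell_k$ of the $k$-blocks, T1 and (\ref{E:density}) bound the batch's rate by $3\cdot2^{-\min\{k'-k,g\}}$. Each bottleneck is used by one flow per level. So, by (\ref{E:three}), the batches of any one class have total rate at most $9$ on any bottleneck.

Serve each class-$k$ batch at twice its rate, until it is finished, in those slots of its window that lie in no window of class $k+2$ or higher. This rule is causal. It serves at most two classes in any slot, so no bottleneck's load exceeds $36$. There are at most $n$ windows of class $k+2$ or higher, each shorter than $\ell_{k+1}=\ell_k/(2n)$. So a class-$k$ batch loses less than half of its window, and is served in full.
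\end{IEEEproof}

Polynomial growth is not confined to specially built regions.

\begin{example}
{\it Let $\mb{C}$ be the non-negative part of the Euclidean unit ball. Then $\kappa=\Theta(n^{1/4})$.

For the upper bound, integrating (\ref{E:tail+}) over $a$ for each coordinate gives $\sum_{t\in W}(z_\ell^\omega(t))^2\le4X^\omega$. By (\ref{E:X}), $\sum_\omega X^\omega\le3\ell\sqrt n$, so $\sum_{t\in W}\|z_\ell(t)\|^2\le12\ell\sqrt n$. The global test with $\theta=5n^{1/4}$ therefore fails in less than half of $W$, and $\kappa\le10n^{1/4}$.

For the lower bound, use the unthinned timetables in the proof of Theorem~\ref{T:tree}, with the largest $D$ such that $2D(D+1)\le n$, and leave the other flows idle. Within a $k$-block, each level $k'\ge k$ has total size $\ell_k$. So, by (\ref{E:density}) and (\ref{E:three}), the vector of the flows' sizes has Euclidean norm at most $\sqrt3\,\ell_k$. Summing over the maximal blocks in an interval gives $\rho\le\sqrt3$. But only $D+1$ flows can be served in any slot, and they receive at most $\sigma\sqrt{D+1}$ in total. So $\sigma\ge\sqrt{D+1}$.}
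\end{example}

\subsection{Relation to Speed Augmentation}

Enlarging a capacity region is known in online scheduling as speed augmentation. In \cite{PSTW}, it was shown that, on $k$ identical processors, EDF with speed $2-1/k$ meets all deadlines whenever an offline scheduler can. General rate polytopes were introduced in \cite{IKM}. Closest to B4 is \cite{JLZ}, where speed $O(\log\Delta)$ was shown to give a constant competitive ratio for total weighted flow time. Like our local test, the analysis there judges each job by the loads on the resources that it uses. Its objective, however, is a sum over jobs, and it provides no individual deadlines. Theorem~\ref{T:main} meets every deadline, and its benchmark, $\rho$, can be far below the capacity that even an offline scheduler needs.

The threshold scheduler combines the rates of \cite{YDS} with the preference for short windows found in deadline-monotonic scheduling \cite{LW}. Finally, (\ref{E:packing}) is a vector form of the Carleson packing condition of harmonic analysis. Our nested blocks were suggested by this analogy, a logarithmic dependence on dimension being known for the matrix Carleson embedding theorem \cite{NPTV}.

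\section{Concluding Remarks}\label{S:remarks}

In this paper, we have shown that, for divisible traffic, spectra determine the capacity needed on any convex region to within a factor that depends on the region alone. We have found this factor exactly for the open case of \cite{XA1} and for pentagons, found its worst case exactly for two flows and for up to three bottlenecks, and found its worst-case order in general.

We have not given a necessary and sufficient schedulability condition for non-linear regions. By Theorems~\ref{T:exact} and \ref{T:tree}, such a condition must in general use more than spectra. Several constants are also undetermined. We do not know $\kappa$ for a general two-flow region, and we do not claim that it always equals $1/L$. The constant in B1 has not been optimized. By B4 and Theorem~\ref{T:ring}, the worst factor for $m$ bottlenecks lies between $\lfloor\log_2(m+1)\rfloor$ and $(2+o(1))\ln m$, so its leading constant remains open.

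Unit-sized tasks can be accommodated at an additive cost. When $\bs{q}$ and $\bs\psi(\bs{q})$ are integral, rounding $\bs{d}$ down preserves (\ref{E:guarantee}) and causality, and adds less than one task to each flow's service in any slot. For the $c$-task-per-slot server of \cite{XA1}, the batches and their EDF schedules are already integral, so no rounding is needed.

\appendix

For completeness, we prove here the two lemmas stated in Section~\ref{S:sched}.

\begin{IEEEproof}[Proof of Lemma~\ref{L:batch}]
By (\ref{E:spectrum}), $\lambda_{jj}=0$, $\lambda_{ij}$ is non-decreasing in $j$, and $\psi_j(\bs{q})\le q_i+\lambda_{ij}$. So (\ref{E:hull}) defines a cumulative vector with
\[
\psi_j(\bs{q})\le\bar\psi_j\le q_j.
\]

The interval (\ref{E:batch}) is unchanged if each $\bar\psi_l$ is replaced by $\min\{\bar\psi_l,q_{i+1}\}$. In this minimum, the terms $q_k+\lambda_{kl}$ with $k>i$ can be dropped, because they are at least $q_{i+1}$. So the batch's size depends only on $q_0,\ldots,q_{i+1}$, and is known in slot $i$.

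If $j\le i$, (\ref{E:batch}) is empty, because $\bar\psi_j\le q_j\le q_i$. Hence, for $i<j$, the intervals (\ref{E:batch}) of the batches whose windows lie in $[i,j)$ partition $(q_i,\bar\psi_j]$. Their total size is $(\bar\psi_j-q_i)^+\le\lambda_{ij}$.

Finally, suppose that exactly the batches are served, each within its window. Taking $i=0$ above gives $d_j\ge\bar\psi_j\ge\psi_j(\bs{q})$. The batches whose windows begin in slot $i$ have total size at most $q_{i+1}-q_i$, so $d_j\le q_j$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{L:EDF}]
Consider only the flows with $w^\omega>0$, and let a unit of flow $\omega$'s traffic cost $w^\omega$. In each slot, spend a budget of up to $1$ on the unfinished batches whose windows have begun, in the order in which their windows end. This is well defined, because only finitely many windows end by any given time.

Suppose that a batch whose last slot is $j-1$ is unfinished after that slot. Call a batch urgent if its window lies in $[0,j)$. The whole budget of slot $j-1$ was spent on urgent batches. Let $i$ be the least index such that this is true of every slot in $[i,j)$. If $i>0$, it is not true of slot $i-1$, so every urgent batch whose window began before slot $i$ was finished by then. In either case, all $j-i$ units of budget went to batches whose windows lie in $[i,j)$, and one of these is still unfinished. This contradicts (\ref{E:packing}). So every batch is served within its window, and Lemma~\ref{L:batch} applies.
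\end{IEEEproof}

\end{document}
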